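# On the Smallest Regret Scalar at a Given Minimum Mean Square Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input of known distribution passes through a Gaussian channel of unknown gain. Fozunbal bounded the relative regret caused by blind estimation of the gain in terms of a *regret scalar* $\rho$, a ratio of two Fisher informations. We ask how small $\rho$ can be when the minimum mean square error (MMSE), divided by the input power, equals $m$. For i.i.d. inputs of finite power, we determine the infimum over inputs and gains up to absolute constants. It is asymptotic to $\pi^2m/(8\ln\frac1m)$ as $m\to0$ and to $1/(2(1-m)\ln\frac1{1-m})$ as $m\to1$. For inputs with memory, no positive bound holds at a single gain. Given a gain and a finite-alphabet marginal, we construct a block input that has almost the MMSE of the i.i.d. input and an arbitrarily small $\rho$. Thus the output can carry almost all the Fisher information of full training while almost none of the input power can be recovered. A bound reappears after averaging. For every block input of finite power, the harmonic mean of $\rho$ over all smaller squared gains is at least $m/(1-m)$, and this is sharp.

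## I. Introduction

Suppose you listen to a source through a noisy channel whose gain you do not know. If you can recover the input reliably, your own decisions may serve as a training sequence. It is natural to expect a converse: if you cannot recover the input, you cannot learn the gain as well as a trained receiver does. This paper determines in what sense the converse is true.

Our starting point is the work of Fozunbal [1], in which a blind estimate of the gain is fed to an MMSE estimator of the input. For an efficient gain estimator with $N$ observations, the expected relative regret is bounded there, to first order, by $\rho/N$. The regret scalar $\rho$ obeys a trade-off: $1+\rho$ times the output Fisher information equals the signal-to-noise ratio. Equivalently, $1+\rho$ is the ratio of the blind Cramér–Rao bound to the trained one. The trade-off does not say how small $\rho$ can be. The only input evaluated in [1] is the Gaussian one, for which $\rho\ge1$.

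We give three answers in terms of the normalized MMSE. For i.i.d. inputs the converse is true, and we find its order, with exact constants at both ends of the range. For inputs with memory it fails at any prescribed gain. Averaged over gains, it holds for every input of finite power, with a sharp constant that does not depend on the block length. These results delimit the regret scalar, and hence the guarantee of [1] and the cost of having no training. They are not lower bounds on the regret itself.

Blind Cramér–Rao bounds have been computed for particular constellations, e.g., in [2]. The trade-off of [1] is an instance of the missing information principle [3], and it parallels Nishimori's upper bound on specific heat [4]. The bound of [5] relates the MMSE to a variance of the information density, but it conditions on the input and bounds the MMSE from below. Derivative inequalities for Gaussian mixtures with a logarithmic loss, similar in spirit to our Proposition A.3, appear in [6], [7]. We know of no earlier lower bound on $\rho$ in terms of the MMSE.

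Our proofs use two conditionally independent copies of the input, as is customary in statistical physics, and the formula for the derivative of the MMSE [8], [9]. The construction combines concatenation [10] with the normal approximation for random codes [11] and the truncation argument of channel resolvability [12].

## II. Setup

Let
$$Y=aX+V,\qquad V\sim\mathcal N(0,\sigma_v^2I_n),$$
where $a>0$. The block $X\in\mathbb R^n$ is nonconstant, independent of $V$, and has $\mathbb E|X|^2<\infty$. Its law is known and does not vary with $a$. Define
$$\rho(a)=\frac{J(X;a|Y)}{J(Y;a)},\qquad m(a)=\frac{\mathbb E|X-\mathbb E[X|Y]|^2}{\mathbb E|X|^2}.$$
Here $J(Y;a)$ is the Fisher information of the output about $a$, and $J(X;a|Y)$ is the average Fisher information of the posterior. The setting of [1] is $n=1$. A block of i.i.d. symbols has the same $\rho$ and $m$ as one symbol.

We divide $Y$ and $V$ by $\sigma_v$ and write $Y=U+V$, where $U=\sqrt t\,X$ and $t=a^2/\sigma_v^2$. Let $\varphi$ be the standard Gaussian density. The output density is
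$$f=\varphi L,\qquad L(y)=\mathbb E\,e^{\langle U,y\rangle-|U|^2/2}.$$
The gradient of $\ln L$ is the posterior mean $\hat U(y)$, and its Hessian is the posterior covariance $\Sigma(y)$. In particular, $\ln L$ is convex.

With respect to $\ln a$, the score of $(X,Y)$ is $\langle U,V\rangle$ and the score of $Y$ is $S=\mathbb E[\langle U,V\rangle|Y]$. Put
$$s=\mathbb E|U|^2,\qquad D=\mathbb E|U-\hat U|^2,\qquad C=\mathbb E\operatorname{Var}(\langle U,V\rangle|Y).$$
Then $a^2J(Y;a)=\mathbb ES^2$ and $a^2J(X;a|Y)=C$. The trade-off of [1] reads $\mathbb ES^2+C=s$, so
$$m=\frac Ds,\qquad \frac{\rho}{1+\rho}=\frac Cs,\qquad \frac1{1+\rho}=\frac{\mathbb ES^2}{s}.\tag{1}$$

**Lemma II.1.** *Let $U'$ be a copy of $U$ that is conditionally independent of it given $Y$. Set $\Delta=U-U'$, $\theta=U+U'$ and $W=Y-\theta$. Then*
$$D=\tfrac12\mathbb E|\Delta|^2,\qquad C=\tfrac12\mathbb E\langle\Delta,W\rangle^2.$$
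*Given $(U,U')$, the density of $Y$ is proportional to*
$$\varphi(y-\theta)/L(y).\tag{2}$$

*Proof.* A variance is half the mean squared difference of two independent copies, and $\langle U,Y-U\rangle-\langle U',Y-U'\rangle=\langle\Delta,W\rangle$. The conditional density of $Y$ is proportional to
$$\varphi(y-u)\varphi(y-u')/f(y)=e^{\langle u,u'\rangle}\varphi(y-u-u')/L(y).\qquad\blacksquare$$

Throughout, $Z$ is a standard Gaussian variable, and $K$ is an absolute constant that may change between occurrences.

## III. Memoryless Inputs

### A. Lower Bound

For $m\in(0,1)$, let $\rho_*(m)$ be the infimum of $\rho(a)$ over all scalar inputs of finite power and all gains for which $m(a)=m$.

**Theorem III.1.** *We have*
$$\rho_*(m)\sim\frac{\pi^2}{8}\,\frac{m}{\ln\frac1m}\qquad(m\to0),\tag{3}$$
$$\rho_*(m)\sim\frac1{2(1-m)\ln\frac1{1-m}}\qquad(m\to1).\tag{4}$$
*On all of $(0,1)$, the ratio of $\rho_*(m)$ to*
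$$\frac{m}{(1-m)\ln\frac1{m(1-m)}}$$
*lies between two positive absolute constants. The same statements hold if the inputs are required to have zero mean.*

*Proof.* See Appendix A. ∎

For comparison, the Gaussian input of [1] has $\rho=\frac12\left(\frac m{1-m}+\frac{1-m}m\right)$. This exceeds $\rho_*(m)$ by an unbounded factor at both ends.

### B. Extremal Inputs

**Example III.1 (Binary Input).** Let $U=\pm\beta$ with equal probabilities. Then $L(y)=e^{-\beta^2/2}\cosh\beta y$, and $\theta=0$ whenever $\Delta\ne0$. Hence
$$m=e^{-\beta^2/2}\int\frac{\varphi(y)}{\cosh\beta y}\,dy,\qquad 
\frac CD=\frac{\int y^2\varphi(y)/\cosh(\beta y)\,dy}{\int\varphi(y)/\cosh(\beta y)\,dy}.$$
As $\beta$ varies, $m$ takes every value in $(0,1)$. As $\beta\to\infty$, we have $\ln\frac1m\sim\beta^2/2$ and $C/D\sim\pi^2/(4\beta^2)$. By (1), this input attains (3).

**Example III.2 (Sparse Input).** We use a three-point input at its detection threshold, as in sparse minimax estimation [13]. Let $U\in\{0,\pm\beta\}$ with
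$$\Pr(U=\beta)=\Pr(U=-\beta)=e^{-\beta^2/2-\beta\tau}\Pr(U=0).$$
Condition on $U=\beta$, so that $Y=\beta+Z$, and let $\pi_\pm$ be the posterior probabilities of $\pm\beta$. The identities $\mathbb E\hat U^2=\mathbb E[U\hat U]$ and $\mathbb ES^2=\mathbb E[UVS]$ give, by symmetry,
$$1-m=\mathbb E[\pi_+-\pi_-],\qquad \frac1{1+\rho}=\mathbb E[Z^2\pi_+-Z(2\beta+Z)\pi_-].$$
The posterior odds of $\beta$ against $0$ are $e^{\beta(Z-\tau)}$. Also $\mathbb E\pi_-^2\le\mathbb Ee^{-\beta Y}=e^{-\beta^2/2}$. As $\beta\to\infty$, therefore,
$$1-m\to\Pr(Z>\tau),\qquad \frac1{1+\rho}\to\mathbb E[Z^2;Z>\tau],$$
locally uniformly in $\tau$. By continuity, a vanishing adjustment of $\tau$ makes $m$ equal to its limit. Thus $1/(1+\rho_*(m))\ge\tau^2(1-m)$ when $1-m=\Pr(Z>\tau)$ and $\tau>0$. Since $\tau^2\sim2\ln\frac1{1-m}$ as $m\to1$, these inputs attain (4).

## IV. Inputs with Memory

### A. A Single Gain

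**Theorem IV.1.** *Let $P$ be a nonconstant distribution on $\mathbb R$ with finite support. Fix $a>0$, and let $m_P$ be the normalized MMSE of $P$ at this gain. For every $\varepsilon>0$, there is a block input, all of whose coordinates have law $P$, such that*
$$m_P-\varepsilon\le m(a)\le m_P,\qquad \rho(a)\le\varepsilon.$$

*Proof.* See Appendix B. ∎

For this input, the symbol-by-symbol estimator of [1] remains almost optimal when the gain is known. The memory is therefore nearly useless for estimating the input, yet it nearly replaces a full training sequence in Fisher information. Taking $P$ uniform on $\{\pm1\}$ and $a$ small gives the extreme case.

**Corollary IV.1.** *For every $\varepsilon>0$, there are a gain and a zero-mean block input with entries $\pm1$ such that $m\ge1-\varepsilon$ and $\rho\le\varepsilon$.*

The idea comes from Example III.2. A signal that is decodable with small probability $p$ reveals a fraction $p$ of its power, but a fraction of about $2p\ln\frac1p$ of the Fisher information. Nested random codes let us repeat this exchange on the same signal energy. With about $\eta/p$ layers, the MMSE falls by a fraction of order $\eta$, while $1/\rho$ grows at least in proportion to $\eta\ln\frac1p$.

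### B. Average over Gains

The input in Theorem IV.1 is tuned to one gain. The next result shows that some such tuning is necessary. We regard $\rho$ and $m$ as functions of $t=a^2/\sigma_v^2$.

**Theorem IV.2.** *For every block length, every nonconstant input of finite power, and every $t>0$,*
$$\frac1{\rho(t)}\le\frac d{dt}\left[t\,\frac{1-m(t)}{m(t)}\right].\tag{5}$$
*Consequently,*
$$\frac1t\int_0^t\frac{dr}{\rho(r)}\le\frac{1-m(t)}{m(t)}.\tag{6}$$

*Proof.* See Appendix C. ∎

In particular, $\rho\le\varepsilon$ can hold on at most a fraction $\varepsilon(1-m(t))/m(t)$ of the interval $(0,t)$. The following example shows that (6) is sharp at every value of $m$.

**Example IV.1 (Spherical Input).** Let $X$ be uniform on the sphere of radius $\sqrt n$, so that $s=nt$. Estimating $\langle U,V\rangle$ by $\frac t{1+2t}(|Y|^2-nt-n)$ leaves the error
$$\frac{\langle U,V\rangle-t(|V|^2-n)}{1+2t},$$
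whose second moment is $s/(1+2t)$. Hence $1/\rho(t)\ge2t$ for every $n$, and the left side of (6) is at least $t$.

By symmetry, $\hat U$ is parallel to $Y$. Jensen's inequality and the law of large numbers give
$$1-m\le\mathbb E\frac{\langle U,Y\rangle^2}{|U|^2|Y|^2}\longrightarrow\frac t{1+t}\qquad(n\to\infty).$$
Thus both sides of (6) tend to $t$, and $m\to1/(1+t)$.

## V. Recap and Conclusion

We asked how small the regret scalar can be at a given normalized MMSE. For i.i.d. inputs, a small regret scalar forces a small MMSE, and binary and sparse inputs are asymptotically extremal at the two ends of the range. With memory, this implication fails at a single gain, even for binary inputs. It survives on average over gains in the sharp form (6).

We have not determined $\rho_*(m)$ exactly at intermediate values of $m$. Our construction also gives no useful bound on the block length, so the length needed to obtain $m\ge1-\varepsilon$ and $\rho\le\varepsilon$ remains open.

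## Appendix: Proofs

### A. Proof of Theorem III.1

We need three propositions. The first is the source of the constant $\pi^2/8$. Its proof uses the Bhatia–Davis inequality [14] and the quantile description of log-concave densities [15].

**Proposition A.1.** *Let $\nu$ be a probability measure on an interval of length $2$, and let $\Lambda(z)=\int e^{uz}\nu(du)$. If $1/\Lambda$ is integrable, the density $g$ proportional to it has variance at least $\pi^2/4$.*

*Proof.* Write the interval as $[-\alpha,\beta]$. Integrability forces $\alpha,\beta>0$. Let $h=\ln\Lambda$. Then $h'$ and $h''$ are the mean and variance of a measure on this interval, so
$$-\alpha\le h'\le\beta,\qquad h''\le(\beta-h')(\alpha+h').$$
Let $G$ be the distribution function of $g$, and let $I=g\circ G^{-1}$ on $(0,1)$. At corresponding points, $I'=-h'$ and $-II''=h''$. Hence
$$-II''\le F(I'),\qquad F(x)=(\beta+x)(\alpha-x).$$
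Since $I$ vanishes at both ends, $I(p)\le\min\{\alpha p,\beta(1-p)\}$.

Let $g_0$ and $I_0$ correspond to equal masses at $-\alpha$ and $\beta$. Then $-I_0I_0''=F(I_0')>0$, with $I_0'(0+)=\alpha$ and $I_0'(1-)=-\beta$. So $\limsup I/I_0\le1$ at both ends.

Suppose that $I/I_0$ has an interior maximum $\kappa>1$. At that point $I=\kappa I_0$, $I'=\kappa I_0'$ and $I''\le\kappa I_0''$, which gives $F(\kappa I_0')\ge\kappa^2F(I_0')$. But $F$ is concave and $F(0)>0$, so $F(\kappa x)\le\kappa F(x)$. This contradiction proves $I\le I_0$.

The variance of $g$ is $\frac12\iint(G^{-1}(p)-G^{-1}(p'))^2\,dp\,dp'$, and $(G^{-1})'=1/I$. It is therefore at least the variance of $g_0\propto e^{\alpha z}/(1+e^{2z})$. Finally,
$$\int\frac{e^{\alpha z}}{1+e^{2z}}\,dz=\frac{\pi}{2\sin(\pi\alpha/2)}.$$
Differentiating the logarithm twice in $\alpha$ shows that $g_0$ has variance $\pi^2/(4\sin^2(\pi\alpha/2))$. ∎

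**Proposition A.2.** *As $\ell\to\infty$, uniformly over scalar inputs,*
$$C\ge(1-o(1))\frac{\pi^2}{4\ell^2}\left(D-Ks\ell^3\varphi(\ell)\right).$$

*Proof.* Consider the measure $d\mu=\frac12\Delta^2\,d\mathbb P$. By Lemma II.1, its mass is $D$ and $C=\int W^2d\mu$. Under $\mu$, the law of $Y$ given $\theta$ is still (2).

Put $r=r(y)=\max\{|y|,\ell\}$, and call $y$ *rare* if $f(y)\le s\varphi(r)$. Since $|u|>2r$ implies $|y-u|>r$, the density of $Y$ under $\mu$ satisfies
$$f(y)\Sigma(y)\le\mathbb E[U^2\varphi(y-U)]\le4r^2f(y)+s\varphi(r).$$
Integration gives $\mu(Y\text{ is rare})\le Ks\ell^3\varphi(\ell)$.

Call $\theta$ *regular* if it lies within $2/\ell$ of a point that is not rare. If $\theta$ is not regular and $Y$ is not rare, then $W^2>4/\ell^2>\pi^2/(4\ell^2)$. It therefore suffices to prove
$$\liminf\ \ell^2\,\mathbb E[W^2|\theta]\ge\pi^2/4\tag{7}$$
along every sequence of inputs, values $\ell\to\infty$, and regular points $\theta$. We may pass to subsequences.

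Let $y_1$ be a point that is not rare, with $|y_1-\theta|\le2/\ell$, and let $r=r(y_1)$. Since $\Pr(|U|>1)\le s$, for every $k\ge0$ we have
$$\Pr\big(|U|>1,\ |U-y_1|\ge r+k\ \big|\ Y=y_1\big)\le\frac{s\varphi(r+k)}{f(y_1)}\le e^{-rk}.\tag{8}$$

*Case 1: $|y_1|\le\ell$.* For $k>1$, the condition $|U|>1$ in (8) is redundant. Along a subsequence, the posterior law of $U/\ell$ at $y_1$ therefore converges to a measure $\nu$ on an interval of length $2$. By (8), the Laplace transforms converge locally uniformly to its transform $\Lambda$. We may also assume that $\ell(\theta-y_1)$ converges.

By (2), the density of $\ell(Y-y_1)$ given $\theta$ is proportional to
$$g_\ell(z)=\frac{\exp(-(y_1-\theta+z/\ell)^2/2)}{\mathbb E[e^{zU/\ell}\,|\,Y=y_1]}.$$
These functions are log-concave and converge locally uniformly to $1/\Lambda$.

If $1/\Lambda$ is not integrable, then $\int g_\ell\to\infty$ by Fatou's lemma. Every bounded set then has vanishing probability, so $\ell^2\mathbb E[W^2|\theta]\to\infty$. If $1/\Lambda$ is integrable, log-concavity gives a common exponentially decaying envelope for large $\ell$. The moments converge, and Proposition A.1 yields (7).

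*Case 2: $|y_1|>\ell$.* By symmetry, assume $y_1=r>\ell$. The number $\hat U(y_1-\frac12)+2$ has the sign of
$$\mathbb E[(U+2)e^{-U/2}\,|\,Y=y_1].$$
By (8), the range $-1\le U\le2r+1$ contributes at least $(1-2e^{-r})e^{-r-1/2}$. The negative contribution, from $U<-2$, has size at most
$$\sum_{k\ge2}ke^{(k+1)/2}e^{-rk}\le Ke^{-2r}.$$
Since $\hat U$ is increasing, $\hat U\ge-2$ on $[y_1-\frac12,\infty)$ for large $\ell$.

The conditional density $p$ of $W$ then satisfies
$$(\ln p)'(w)=-w-\hat U(\theta+w)\le3\qquad(w\ge-\tfrac14).$$
For $|w|\le\frac18$, integration over $[w-\frac18,w]$ gives $p(w)\le8e^{3/8}$. Thus $\mathbb E[W^2|\theta]$ is at least a positive absolute constant, and (7) holds again. ∎

**Proposition A.3.** *Let $\|\cdot\|$ be the norm of $L^2(f)$. As $\ell\to\infty$, uniformly over scalar inputs,*
$$\|S\|\le(1+o(1))\,\ell\,\|\hat U\|+K\ell\sqrt{s\varphi(\ell)}.$$

*Proof.* Write $\mathbb E_y$ for expectation given $Y=y$, and set $R(y)=\mathbb E_y[|UV|;|V|>\ell]$. Jensen's inequality gives
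$$\|R\|^2\le s\,\mathbb E[V^2;|V|>\ell]\le Ks\ell\varphi(\ell).$$
If $U$ has only one sign, then $|S|\le\ell|\hat U|+R$ and we are done.

Otherwise $L$ has a minimum $L_0=L(y_0)$, and $\hat U(y_0)=0$. By reflection, assume $y_0\ge0$. Put $\eta=\mathbb E_{y_0}U_+=\mathbb E_{y_0}U_-$. Then
$$L_0\eta^2\le\mathbb E[U_-^2e^{Uy_0-U^2/2}]\le s.\tag{9}$$
For $y=y_0+b$ and any function $F$, we have
$$\mathbb E_y[F(U)e^{-Ub}]=\frac{L_0}{L(y)}\mathbb E_{y_0}F(U).\tag{10}$$
Let $\delta=(\ln\ell)/(14\ell)$. We bound $S$ separately outside and inside the window $|b|\le\delta$.

*Outside the window.* The function $\psi(u)=u(1-e^{-ub})$ has the sign of $b$. By (10), $\mathbb E_y\psi(U)=\hat U(y)$, and so $\mathbb E_y|\psi(U)|=|\hat U(y)|$. Moreover,
$$S=y\hat U-\mathbb E_yU^2=\mathbb E_y\left[\psi(U)\left(y-\frac U{1-e^{-Ub}}\right)\right].$$
The inequality $x_+\le x/(1-e^{-x})\le x_++1$ shows that the last fraction is within $1/|b|$ of $U\mathbf 1\{Ub>0\}$. We also have $|\psi(U)|\le|U|$ when $Ub>0$, and $|\psi(U)|\le|U|e^{-Ub}$ when $Ub<0$. Therefore
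$$|S|\le(\ell+1/\delta)|\hat U|+R+R_1,\qquad R_1=\mathbf 1\{|y|>\ell\}\,|y|\,\eta L_0/L(y).$$
Here $1/\delta=o(\ell)$. By (9) and $L\ge L_0$, we have $\|R_1\|^2\le Ks\ell\varphi(\ell)$.

*Inside the window, when $y_0\le\ell$.* If $|u|>3\ell$, then $|y-u|\ge|u|/2>\ell$. Hence
$$|S|\le(\ell+1)|\hat U|+2R+R_2,\qquad R_2=\mathbb E_y[U^2;|U|\le3\ell].$$
Let $\omega=\mathbb E_{y_0}[U^2/(1+|U|)]$. By (10), $R_2\le4\ell e^{3\ell\delta}\omega L_0/L$. Since $\varphi(y)\le e^{\ell\delta}\varphi(y_0)$ in the window,
$$\int_{|b|\le\delta}R_2^2f\le32\,\delta\ell^2e^{7\ell\delta}\,\omega^2f(y_0)=o(\ell^2)\,\omega^2f(y_0).$$
We claim that $\omega^2f(y_0)\le8e^2\|\hat U\|^2$.

To see this, put $A_0=\mathbb E_{y_0}e^{-U}$ and $A_1=\mathbb E_{y_0}[-Ue^{-U}]$. Then $A_1=\mathbb E_{y_0}[U(1-e^{-U})]\ge\omega$, and Jensen's inequality gives $A_1\ge A_0\ln A_0$. If $A_0\le e$, then $A_1^2/A_0\ge\omega^2/e$. If $A_0>e$, then
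$$A_1^2/A_0\ge A_0\ge\tfrac12\mathbb E_{y_0}U_-^2\ge\eta^2/2\ge\omega^2/8.$$
Now $\hat U^2f=\varphi\,(L')^2/L$. The factor $(L')^2/L=|L'||\hat U|$ increases as $y$ moves left from $y_0$, and it equals $L_0A_1^2/A_0$ at $y_0-1$. On $[y_0-2,y_0-1]$ we have $\varphi(y)\ge e^{-2}\varphi(y_0)$. Integration over this interval proves the claim.

*Inside the window, when $y_0>\ell$.* Use $|S|\le R+R_3$, where $R_3=\ell\,\mathbb E_y[|U|;|V|\le\ell]$. Comparing Gaussian densities at $y$ and $y_0$, and using $L\ge L_0$, gives
$$f(y)R_3(y)\le K\ell e^{\ell\delta}\eta f(y_0),\qquad f(y)\ge K^{-1}e^{-y_0\delta}f(y_0).$$
By (9), and because $e^{3y\delta}\varphi(y)$ decreases for $y\ge\ell$,
$$\int_{|b|\le\delta}R_3^2f\le K\delta\ell^2s\,e^{3y_0\delta}\varphi(y_0)\le K\ell^2s\varphi(\ell).$$

In every region, the term proportional to $|\hat U|$ has coefficient at most $(1+o(1))\ell$. The triangle inequality completes the proof. ∎

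We now prove the theorem. As $m\to0$, apply Proposition A.2 with $\ell^2=2\ln\frac1m+8\ln\ln\frac1m$. Then $\ell^3\varphi(\ell)=o(m)$, and $\rho\ge C/s$ gives the lower bound in (3).

As $q=1-m\to0$, apply Proposition A.3 with $\ell^2=2\ln\frac1q+2\ln\ln\frac1q$. Since $\|\hat U\|^2=qs$ and $\varphi(\ell)=o(q)$, we obtain $1/(1+\rho)\le(2+o(1))q\ln\frac1q$. This is the lower bound in (4). Examples III.1 and III.2 give the matching upper bounds with zero-mean inputs.

Finally, let $m$ range over a compact subset of $(0,1)$. Proposition A.2 with a fixed large $\ell$ bounds $\rho_*$ away from zero. The binary input bounds it from above, since $\rho\le1/(2\beta^2)$ by Example IV.1 with $n=1$. ∎

### B. Proof of Theorem IV.1

Rescale $P$ so that it is the law of a coordinate of $U$, and let its support $\mathcal U$ lie in $[-\beta,\beta]$. We first give the receiver a key, and we remove it at the end.

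An *ensemble* is a pair $(H,U)$, independent of the noise, with three properties: the key $H$ takes finitely many values, $U$ has law $P^{\otimes n}$, and $|U|$ is a function of $H$. Let $P_H$ be the law of $U$ given $H$, and let $f_H$ be the corresponding output density. The information density
$$\imath=\ln\frac{\varphi(Y-U)}{f_H(Y)}$$
has finite moments of all orders. Define
$$m=\frac{\mathbb E|U-\mathbb E[U|Y,H]|^2}{s},\qquad c=\frac{\mathbb E\operatorname{Var}(\langle U,V\rangle|Y,H)}{s},\qquad v=\frac{\operatorname{Var}\imath}{s}.$$
Since $|V|^2=|Y|^2-2\langle U,V\rangle-|U|^2$, the difference $\imath-\langle U,V\rangle$ is a function of $(Y,H)$. Consequently,
$$cs=\mathbb E\operatorname{Var}(\imath|Y,H),\qquad c\le v.\tag{11}$$

**Proposition A.4.** *Consider an ensemble with $c>0$. Let $\tau>0$ and $p=\Pr(Z>\tau)$. There is a sequence of ensembles, with parameters $(m_B,c_B,v_B)$, such that as $B\to\infty$,*
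$$\limsup v_B\le v,\qquad \limsup c_B\le c-p\tau^2c^2/v,\qquad \liminf m_B\ge(1-p)m.$$

*Proof.* Draw independent keys $\bar H=(H_1,\dots,H_B)$. Let $\bar P=\bigotimes_bP_{H_b}$, with output density $\bar f$. Put
$$\kappa=\sqrt{Bsv},\qquad M=\lceil\exp(B\,\mathbb E\imath+\tau\kappa)\rceil.$$
Draw codewords $U^1,\dots,U^M$ independently from $\bar P$. The new key $H'$ consists of $\bar H$ and these codewords. The new input is $U=U^j$, where $j$ is uniform on $\{1,\dots,M\}$.

This is an ensemble of power $Bs$. If the codebook is ignored, $(\bar H,U,Y)$ consists of $B$ independent copies of the original triple.

Write $\lambda_i=\varphi(Y-U^i)/\bar f(Y)$. Then $\ln\lambda_j=\sum_b\imath_b$, the sum of the information densities of the copies. Define
$$Z_B=\frac{\ln\lambda_j-B\,\mathbb E\imath}{\kappa},\qquad T_B=\frac1\kappa\sum_b\big(\imath_b-\mathbb E[\imath_b|Y_b,H_b]\big).$$
By the central limit theorem and (11), $(Z_B,T_B)$ converges in law to a centered Gaussian pair $(Z,T)$ with
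$$\operatorname{Var}Z=1,\qquad \operatorname{Var}T=\operatorname{Cov}(Z,T)=\vartheta:=c/v.$$

*Bound on $v_B$.* The receiver can compute
$$\Gamma=\frac{f_{H'}(Y)}{\bar f(Y)}=\frac1M\sum_i\lambda_i.$$
Define $\zeta$ by
$$\ln\Gamma=(\ln(\lambda_j/M))_++\zeta.\tag{12}$$
Then $e^\zeta\le1+M^{-1}\sum_{i\ne j}\lambda_i$ and $e^{-\zeta}\le1+1/\Gamma$. Each untransmitted codeword has $\mathbb E\lambda_i=1$, and $\mathbb E[1/\Gamma]=1$. Thus $\mathbb Ee^{|\zeta|}\le4$.

The new information density is
$$\ln\lambda_j-\ln\Gamma=\min\{\ln\lambda_j,\ln M\}-\zeta.$$
Truncation does not increase a variance, so the standard deviation of this variable is at most $\kappa+O(1)$. This proves the first assertion.

*Bound on $c_B$.* Let $N_B=\mathbf 1\{\ln\Gamma>\sqrt\kappa\}$, a function of $(Y,H')$. By (12), it agrees with $\mathbf 1\{Z_B>\tau\}$ with probability tending to one. The difference $\kappa T_B-\langle U,V\rangle$ is also a function of $(Y,H')$. Hence
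$$c_B\le v\,\mathbb E(T_B-\vartheta\tau N_B)^2.$$
We have $\mathbb ET_B^2=\vartheta$ for all $B$, which gives the uniform integrability needed for
$$\mathbb E[T_BN_B]\to\mathbb E[T;Z>\tau]=\vartheta\varphi(\tau).$$
Since $\varphi(\tau)\ge\tau p$,
$$\limsup c_B\le v\big(\vartheta-2\vartheta^2\tau\varphi(\tau)+\vartheta^2\tau^2p\big)\le c-p\tau^2c^2/v.$$

*Bound on $m_B$.* Put $\xi_i=U^i-\mathbb E[U|Y,\bar H]$ and $\xi=\xi_j$. By orthogonality,
$$m_BBs=mBs-\mathbb E\big|\mathbb E[\xi|Y,H']\big|^2.\tag{13}$$
Let $\chi_i=\mathbf 1\{\lambda_i\le Me^{-\sqrt\kappa}\}$, and split $\xi=\xi(1-\chi_j)+\xi\chi_j$. Since $|\xi|^2/(Bs)\to m$ in $L^1$ and $\Pr(\chi_j=0)\to p$, the first part satisfies
$$\mathbb E|\xi(1-\chi_j)|^2=(pm+o(1))Bs.\tag{14}$$
The conditional mean of the second part is
$$\hat\xi=\mathbb E[\xi\chi_j|Y,H']=\frac1{M\Gamma}\sum_i\lambda_i\xi_i\chi_i.$$

Let $\tilde{\mathbb E}$ denote expectation when $Y$, given $H'$, is drawn from $\bar f$. A change of measure gives
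$$\mathbb E|\hat\xi|=\tilde{\mathbb E}\Big|\frac1M\sum_i\lambda_i\xi_i\chi_i\Big|.$$
Under $\tilde{\mathbb E}$ and given $(Y,\bar H)$, the summands are i.i.d. Their mean is $\mathbb E[\xi\chi_j|Y,\bar H]$, and their second moment is at most $4nB\beta^2Me^{-\sqrt\kappa}$.

The covariance of $\xi$ given $(Y,\bar H)$ is block diagonal, with operator norm at most $n\beta^2$. Applying Cauchy–Schwarz in each direction shows that the mean of the summands has norm at most $\beta\sqrt n$. Therefore
$$\mathbb E|\hat\xi|\le\beta\sqrt n+2\beta\sqrt{nB}\,e^{-\sqrt\kappa/2}=O(1).$$
As $|\hat\xi|\le2\beta\sqrt{nB}$, it follows that $\mathbb E|\hat\xi|^2=o(B)$. Combining this with (13), (14), Jensen's inequality and the triangle inequality proves the last assertion. ∎

*The first ensemble.* Fix a small $\eta>0$. Take $n$ i.i.d. symbols and let $H=|U|$, which has at most $(n+1)^{|\mathcal U|}$ values. The symbols are independent given $Y$, so Pinsker's inequality gives
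$$\mathbb E\big|\mathbb E[U|Y,H]-\mathbb E[U|Y]\big|^2\le2\beta^2\sum_iI(U_i;H|Y)\le2\beta^2I(U;H|Y)\le2\beta^2|\mathcal U|\ln(n+1).$$
For large $n$, this ensemble has $m\ge m_P-\eta$. Fix such an $n$, and denote the value of $v$ by $v_0$.

*Iteration.* Choose $\tau$ large enough that $p\le\eta$, and put $k=\lfloor\eta/p\rfloor$. Then $\eta/2\le kp\le\eta$. Apply Proposition A.4 successively $k$ times, stopping early if $c=0$. At each step, choose $B$ so large that
$$v_B<2v_0,\qquad m_B\ge(1-2p)m,\qquad c_B\le c-\frac{p\tau^2c^2}{2v_0}.$$
This is possible because $v<2v_0$ strictly before the step. Each step increases $1/c$ by at least $p\tau^2/(2v_0)$. The final ensemble therefore has
$$m\ge m_P-3\eta,\qquad c\le\frac{4v_0}{\eta\tau^2}.$$
The number $v_0$ was fixed before $\tau$, so we may arrange that $c\le\eta$.

*Removing the key.* Draw $H$ once, and send $N$ conditionally independent blocks from $P_H$. The resulting long block is our input. Each coordinate has law $P$, so symbol-by-symbol estimation gives $m(a)\le m_P$. Revealing $H$ can only lower the MMSE, so $m(a)\ge m_P-3\eta$.

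There are finitely many possible laws $P_H$. Distinct laws give distinct output densities, because Gaussian convolution is injective. Maximum likelihood thus identifies $P_H$ with an error probability that is exponentially small in $N$.

Estimate $\langle U,V\rangle$ by its conditional mean under the identified law. All candidate estimates, and $\langle U,V\rangle$ itself, have fourth moments $O(N^4)$. By Cauchy–Schwarz, identification errors contribute $o(1)$ to the mean square error. By (1),
$$\limsup_{N\to\infty}\frac{\rho(a)}{1+\rho(a)}\le c\le\eta.$$
Taking $\eta$ small and then $N$ large completes the proof. ∎

### C. Proof of Theorem IV.2

Let $T=\mathbb E\operatorname{tr}\Sigma(Y)^2$. This is finite, because $\Sigma$ is also the posterior covariance of $V$ and so $T\le\mathbb E|V|^4$.

By Lemma II.1, given $(U,U')$ the density of $Y$ is proportional to $e^{-\Psi}$, where
$$\Psi(y)=\tfrac12|y-\theta|^2+\ln L(y),\qquad \nabla^2\Psi=I+\Sigma.$$
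Strong convexity gives this density Gaussian tails. The likelihood is a decreasing function of $|y-U|$, so
$$\mathbb E[|y-U|^2\,|\,Y=y]\le\mathbb E|y-U|^2.$$
Hence $\nabla\Psi$ and $\nabla^2\Psi$ grow at most polynomially, and we may integrate by parts.

Put $G=\langle\Delta,\nabla\Psi(Y)\rangle$. Integrating by parts given $(U,U')$ and then averaging, we obtain
$$\mathbb E[G\langle\Delta,W\rangle]=\mathbb E|\Delta|^2=2D,$$
$$\mathbb EG^2=\mathbb E\langle\Delta,(I+\Sigma)\Delta\rangle=2(D+T).$$
The last equality uses $\mathbb E[\Delta\Delta^{\mathsf T}|Y]=2\Sigma$. Cauchy–Schwarz and Lemma II.1 now give
$$C\ge\frac{D^2}{D+T}.\tag{15}$$

For an input of finite power and $t>0$, it is known that
$$\frac d{dt}\,\mathbb E|X-\mathbb E[X|Y]|^2=-\mathbb E\operatorname{tr}\big[\operatorname{Cov}(X|Y)^2\big];$$
see [8] for scalars and [9] for vectors. In our notation, $T/D=-tm'/m$. Substituting in (15) and using (1) yields
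$$1+\frac1\rho=\frac sC\le\frac1m\left(1-\frac{tm'}m\right)=\frac d{dt}\,\frac t{m(t)},$$
which is (5). Integrate (5) from $t_0$ to $t$, discard the nonnegative term $t_0(1-m(t_0))/m(t_0)$, and let $t_0\to0$. This gives (6). ∎
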